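# What can be learned from a Bernstein-type inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Many stationary processes obey Bernstein's inequality once the sample size is replaced by an effective number of observations $m$. We determine for which hypothesis classes this property alone makes empirical risk minimization work. The answer is a new parameter $D$, the *extractor dimension*, which relaxes the notion of shattering behind the VC dimension $d$. Uniformly over all such processes, finiteness of $D$ is equivalent to uniform convergence, to proper learnability, and to learnability by an arbitrary method that also reports its own risk. For $m\ge D$, the worst-case error in each problem lies, up to absolute constants, between
$$\sqrt{d/m}+D/m\qquad\text{and}\qquad\sqrt{d/m}+(D/m)\log(em/D).$$
For uniform convergence both expressions are attained. We also obtain an oracle inequality with fast rates and a scale-sensitive characterization for bounded real-valued classes.

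## 1. Introduction and Motivation

For independent observations, a class of classifiers is learnable exactly when its VC dimension $d$ is finite, and the optimal excess risk is then of order $\sqrt{d/n}$. The proof uses symmetrization, which is generally unavailable for dependent data. Under $\beta$-mixing one can return to independence by blocking [6, 9, 22]. Under weaker conditions one often has only a concentration inequality for one function at a time.

Hang, Feng, Steinwart and Suykens [11] made such an inequality their only assumption on the dependence. They showed that many mixing processes satisfy Bernstein's inequality with an effective number of observations, and derived an oracle inequality for classes with finite sup-norm covering numbers. Their assumption remains in use, for instance in deep regression [15]. Recent empirical process theory under geometric strong mixing also starts from a Bernstein inequality and imposes a bracketing condition [7].

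All these conditions are sufficient ones. For a fixed ergodic process, countable VC classes satisfy a uniform law of large numbers [1], and the universal Glivenko–Cantelli property is characterized by bracketing [21], but these results give no rates. To our knowledge, no necessary and sufficient condition was known for the model of [11]. In particular, it was unclear when $m$ effective observations are as useful as $m$ independent ones.

Our first contribution answers this question. To reach a small accuracy $\varepsilon$, the effective number of observations that is necessary and sufficient lies between constant multiples of
$$\frac d{\varepsilon^2}+\frac D\varepsilon\qquad\text{and}\qquad\frac d{\varepsilon^2}+\frac D\varepsilon\log\frac1\varepsilon .$$
Thus $D$ decides whether and when learning begins, while $d$ governs the eventual rate. Our second contribution extends the upper bound to regularized methods with fast rates, and the characterization to real-valued classes.

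Several ideas come from elsewhere. The definition of $D$ is modelled on randomness extractors, whose equivalence with averaging samplers is due to Zuckerman [23]; see [2] for subgaussian samplers. The upper bound uses the square-root potential from boosting [14], in a dichotomy resembling Impagliazzo's hard-core lemma [13]. The real-valued result follows the pattern of [3].

Section 2 fixes notation. Section 3 introduces the assumption and the dimension. Section 4 states the main results, Section 5 gives applications, and Section 6 concludes. The theorems are proved in the Appendix.

## 2. A Primer in Classification

Let $X$ be a measurable space and $Y=\{-1,1\}$. A *classifier* is a measurable map $X\to Y$. Unless stated otherwise, $\mathcal F$ is a countable set of at least two classifiers, and $d$ is its VC dimension. The letters $c,C$ denote positive absolute constants that may change from line to line.

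We write $Ph=\int h\,dP$. For a distribution $P$ on $X\times Y$, put
$$\ell_f(x,y)=\mathbf 1\{f(x)\ne y\},\quad \mathcal R_P(f)=P\ell_f,\quad \mathcal R_P(\mathcal F)=\inf_{f\in\mathcal F}\mathcal R_P(f),\quad \rho(f,g)=P(f\ne g).$$
For a finitely supported signed measure, $\|\cdot\|_1$ is the sum of the absolute values of its masses.

We use two classical facts. First, by Haussler's theorem [12], $\mathcal F$ contains for each $j\ge0$ a $2^{-j}$-net $\mathcal N_j$ for $\rho$ with
$$\log|\mathcal N_j|\le Cd(j+1).\tag{1}$$
Second, for $K$ independent observations from $P$, the expected maximal difference between empirical and true risk over $\mathcal F$ is at most $C\sqrt{d/K}$ [8, Chapters 3–4].

Let $(Z_i)_{i\ge1}$ be a stationary process with marginal $P$, and let $P_n$ be the empirical measure of $Z_1,\dots,Z_n$. A learning method is *proper* if its output $\hat f$ lies in $\mathcal F$. The methods studied in [11] are proper. For classification they satisfy
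$$\Upsilon(\hat f)+P_n\ell_{\hat f}\le\inf_{f\in\mathcal F}\big(\Upsilon(f)+P_n\ell_f\big)+\delta\tag{2}$$
for a regularizer $\Upsilon\ge0$ and a tolerance $\delta\ge0$. Empirical risk minimization (ERM) is the case $\Upsilon=0$, $\delta=0$.

## 3. The Bernstein Assumption and the Extractor Dimension

### 3.1 A Bernstein-type Inequality

**Assumption 1.** For every measurable $h$ with $Ph=0$, $Ph^2\le\sigma^2$ and $\|h\|_\infty\le B$, and every $\varepsilon>0$,
$$\Pr(P_nh\ge\varepsilon)\le2\exp\Big(-\frac{m\varepsilon^2}{\sigma^2+\varepsilon B}\Big).\tag{3}$$

We write $\mathfrak B(n,m)$ for the set of stationary processes satisfying (3). This is the inequality of [11], with its constants absorbed into $m$, required for all bounded $h$ at the same sample size. It holds:

- with $m=n/2$ for independent data;
- with $m\asymp n^{b/(b+1)}$ if the $\alpha$-mixing coefficients decay like $\exp(-ck^b)$ [18];
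- with $m\asymp n$ under $\phi$-mixing with $\sum_k\sqrt{\phi(k)}<\infty$ [20], and for reversible Markov chains with a spectral gap [19].

Inequalities valid only for smooth $h$, such as those for $\mathcal C$-mixing processes, are not covered.

### 3.2 The Extractor Dimension

For later use we allow *partial* classifiers $f:X\to\{-1,0,1\}$, where $0$ means undefined. The *graph* of $f$ is $\{(x,f(x)):f(x)\neq0\}$. A *noise distribution* is a finitely supported distribution $Q$ on $X\times Y$ with $Q(x,1)=Q(x,-1)$ for all $x$.

**Definition 1.** A *witness of order $k$* for $\mathcal F$ consists of a finitely supported distribution $\pi$ on $\mathcal F$, a finitely supported distribution $\nu_f$ on the graph of each $f$ in its support, and a noise distribution $Q$, such that
$$\Big\|\sum_f\pi'(f)\nu_f-Q\Big\|_1\le\frac12\qquad\text{for every distribution }\pi'\le2^k\pi .$$
The *extractor dimension* $D=D(\mathcal F)$ is the least integer $k\ge1$ for which no witness of order $k$ exists. If there is no such integer, $D=\infty$.

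In words, a random hypothesis emits an example that it labels correctly. The example still looks like the same pure noise after the hypothesis is conditioned on any event of probability $2^{-k}$. The definition involves only finite configurations and a single fixed accuracy.

**Proposition 1.** *Let $k\ge1$ be an integer.*

1. *We have $d\le6D$.*
2. *Suppose that for all finitely supported distributions $\pi$ on $\mathcal F$ and $Q_X$ on $X$, some subclass of $\pi$-mass at least $2^{-k}$ agrees on a set of $Q_X$-mass greater than $1/2$. Then $D\le k$.*
3. *Suppose that for every finitely supported law of $(f,x)$ with $f(x)\ne0$, the value $f(x)$ can be predicted from $x$ and a $k$-bit function of $f$ with error at most $1/10$. Then $D\le k+4$. This also holds for partial classifiers.*

*Proof.* 1. Let $x_1,\dots,x_s$ be shattered. Let $\pi$ be uniform on $2^s$ hypotheses realizing all patterns, and let $\nu_f$ be uniform on the points $(x_i,f(x_i))$. If $\pi'\le2^k\pi$, subadditivity of entropy and Pinsker's inequality give $\sum_i(\mathbb E_{\pi'}f(x_i))^2\le2k\log2$. The distance to uniform noise is
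$$s^{-1}\sum_i|\mathbb E_{\pi'}f(x_i)|\le\sqrt{2k\log 2/s},$$
which is below $1/2$ for $k\le s/6$.

2. Given a witness of order $k$, condition $\pi$ on the subclass. The examples contradicting its common labels have mass $0$ under the mixture and more than $1/4$ under $Q$, a contradiction.

3. Apply the hypothesis to a witness of order $k+4$. The fibres of the $k$-bit function that have mass below $2^{-k-4}$ have total mass at most $1/16$. Hence on some remaining fibre a fixed classifier has error below $1/4$. Under $Q$ its error is $1/2$, a contradiction. ∎

The quantity in part 3 is one-way communication complexity. Restricted to independent $f$ and $x$, it is of the order of the VC dimension [16].

### 3.3 Instantiation to Various Classes

*Finite classes.* Part 2, applied to the heaviest hypothesis, gives $D\le\lceil\log_2|\mathcal F|\rceil$.

*Halfspaces.* For $k\ge2$ and every distribution on $\mathbb R^k$, the halfspaces are covered by $k^{O(k)}$ brackets of measure $1/3$ [5, 10]. Part 2 gives $D\le Ck\log k$.

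*Small sets.* Suppose each $f$ is positive on at most $s$ points. Split the support of $Q_X$ into at most $10s+1$ cells, each either a single point or of mass at most $1/(5s)$. Hypotheses whose positive sets meet the same cells agree outside a set of mass $1/5$. Hence $D\le10s+1$.

*Large margins.* Suppose $f(x)\langle w_f,v_x\rangle\ge\gamma$ whenever $f(x)\ne0$, for vectors in the unit ball of a Hilbert space. Comparing the signs of $C\gamma^{-2}$ common Gaussian projections of $w_f$ and $v_x$ predicts $f(x)$ with error at most $1/10$. Fixing good projections and applying part 3 gives $D\le C\gamma^{-2}$.

*Lines.* Let $\mathcal F$ consist of the lines of a projective plane of order $q\ge8$, a class known to have $d=2$ and large bracketing numbers [4]. Let $\pi$ be uniform, and let $\nu_f$ spread half its mass uniformly on the line and half on its complement. The normalized incidence operator has norm at most $q^{-1/2}$ on functions of mean zero. So the distance in Definition 1 is at most $\frac12\sqrt{2^k/q}+1/q$, and $D>\log_2q-2$.

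| Class | $d$ | $D$ |
|---|---|---|
| finite | $O(\log\lvert\mathcal F\rvert)$ | $O(\log\lvert\mathcal F\rvert)$ |
| halfspaces in $\mathbb R^k$ | $k+1$ | $O(k\log k)$ |
| sets of size at most $s$ | at most $s$ | $O(s)$ |
| margin $\gamma$ | $O(\gamma^{-2})$ | $O(\gamma^{-2})$ |
| lines in a plane of order $q$ | $2$ | $\Theta(\log q)$ |

## 4. A Sharp Characterization and an Oracle Inequality

We consider three worst-case errors:
$$\begin{aligned}
\mathcal U&=\sup_{\mathfrak B(n,m)}\mathbb E\sup_{f\in\mathcal F}|P_n\ell_f-P\ell_f|,\\
\mathcal E_{\rm prop}&=\inf_{\hat f\text{ proper}}\ \sup_{\mathfrak B(n,m)}\mathbb E\big[\mathcal R_P(\hat f)-\mathcal R_P(\mathcal F)\big],\\
\mathcal E_{\rm cert}&=\inf_{(\hat f,\hat r)}\ \sup_{\mathfrak B(n,m)}\mathbb E\big[(\mathcal R_P(\hat f)-\hat r)_++(\hat r-\mathcal R_P(\mathcal F))_+\big].
\end{aligned}$$
In the last line, $\hat f$ is an arbitrary classifier and $\hat r$ is the bound on its risk that the method reports.

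**Theorem 1.** *Let $m\ge1$ and $n\ge36m$, and let $\mathcal E$ be any of $\mathcal U$, $\mathcal E_{\rm prop}$, $\mathcal E_{\rm cert}$. If $D<\infty$, then*
$$\mathcal E\ \ge\ c\min\Big\{1,\ \sqrt{\frac dm}+\frac Dm\Big\},$$
*and, for $m\ge D$,*
$$\mathcal E\ \le\ C\Big(\sqrt{\frac dm}+\frac Dm\log\frac{em}D\Big).$$
*The upper bound is achieved by ERM and holds for every $n$. If $D=\infty$, then $\mathcal E$ is bounded below by a positive constant depending only on $\mathcal F$.*

Consequently, each of the three errors tends to zero as $m\to\infty$ if and only if $D<\infty$. The same holds for the worst-case excess risk of ERM.

The choice $n=36m$ is allowed, and the processes constructed for the lower bounds then belong to $\mathfrak B(N,N/36)$ for every $N$. The obstruction is therefore present even when the effective number of observations is a fixed fraction of every sample size.

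The upper bound follows from a localized inequality.

**Theorem 2.** *Let Assumption 1 hold with $m\ge D$, let $\tau\ge1$, and put $r=(D\log(em/D)+\tau)/m$. With probability at least $1-2e^{-\tau}$, all $f,g\in\mathcal F$ satisfy*
$$|(P_n-P)(\ell_f-\ell_g)|\le C\sqrt{\frac{\rho\,(d\log(e/\rho)+\tau)}m}+Cr,\qquad\rho=\rho(f,g).\tag{4}$$
*Suppose moreover that $m\ge6D$, and that a Bayes classifier $f^*$ with risk $\mathcal R^*$ satisfies $\rho(f,f^*)\le V(\mathcal R_P(f)-\mathcal R^*)^\vartheta$ for all $f\in\mathcal F$, where $V\ge1$ and $\vartheta\in[0,1]$. Then, on the same event, every method (2) and every $f_0\in\mathcal F$ satisfy*
$$\Upsilon(\hat f)+\mathcal R_P(\hat f)-\mathcal R^*\le2\Upsilon(f_0)+3(\mathcal R_P(f_0)-\mathcal R^*)+C\Big(V\,\frac{d\log(em/d)+\tau}m\Big)^{\frac1{2-\vartheta}}+Cr+2\delta .$$

The term involving $d$ has the form known for $m$ independent observations [17]. Distinct classifiers are at sup-norm distance $2$, so covering in that norm, as in [11], handles only finite sets of classifiers.

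Now let $\mathcal F$ be a countable class of measurable functions $X\to[0,1]$, for example a class of bounded losses. For $\gamma\in(0,1)$, define partial classifiers on $X\times[0,1]$ by
$$f^\gamma(x,a)=\operatorname{sign}(f(x)-a)\,\mathbf 1\{|f(x)-a|\ge\gamma\}.$$
Let $D_\gamma$ be the extractor dimension of $\{f^\gamma:f\in\mathcal F\}$. Let $\mathcal U$ now be the supremum of $\mathbb E\sup_f|P_nf-Pf|$ over $X$-valued processes in $\mathfrak B(n,m)$.

**Theorem 3.** *Let $m\ge1$ and $n\ge36m$. For every $\gamma\in(0,1)$,*
$$\mathcal U\le C\Big(\gamma+\sqrt{D_\gamma\log(e/\gamma)/m}\Big).$$
*If $D_\gamma\ge C\gamma^{-2}$, then $\mathcal U\ge c\gamma\min\{1,D_\gamma/m\}$. Hence $\mathcal U\to0$ as $m\to\infty$ if and only if $D_\gamma<\infty$ for all $\gamma$.*

## 5. Applications to Statistical Learning

**Example 1 (Halfspaces).** For halfspaces in $\mathbb R^k$ and $m\ge Ck\log k$, ERM has expected excess risk at most
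$$C\Big(\sqrt{k/m}+\frac{k\log k\,\log m}m\Big)$$
under every process in $\mathfrak B(n,m)$, with no assumption on the marginal.

**Example 2 (Generic Kernels).** Take a kernel bounded by $1$, with feature map $\varphi$. Consider the functions $(1+f)/2$, where $f$ ranges over a countable subset of the unit ball of its reproducing kernel Hilbert space. The associated partial classifiers have margin $\gamma$, through the vectors $(f,1)/\sqrt2$ and $(\varphi(x),1-2a)/\sqrt2$. Thus $D_\gamma\le C\gamma^{-2}$, and Theorem 3 gives uniform convergence without any covering or bracketing assumption.

**Example 3 (The Lower Bound Is Attained).** For the lines of a projective plane of order $q$, all three errors are of order
$$\min\{1,\ m^{-1/2}+m^{-1}\log q\}.$$
The lower bound is Theorem 1. For the upper bound, estimate (10) in the Appendix follows directly from a union bound when $r$ is replaced by $m^{-1/2}+(\log|\mathcal F|+\tau)/m$. Since $d=2$, the chaining step is unchanged. A disjoint union of planes of unbounded order has $d=2$ and $D=\infty$.

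**Example 4 (The Upper Bound Is Attained).** For all integers $s\ge1$, all $m\ge11s$ and all $n\ge36m$, there is a class with
$$d\le2,\qquad D\le11s,\qquad\mathcal U\ge c\,\frac sm\log\frac ms.$$
The logarithm in Theorem 1 therefore cannot be removed for $\mathcal U$. The construction is given at the end of the Appendix.

## 6. Conclusions

Under a Bernstein-type inequality, $m$ effective observations eventually match $m$ independent ones exactly for the VC classes of finite extractor dimension. For all other classes, no choice of regularizer gives a rate that is uniform over the processes.

Two questions are not settled here. The lower bounds concern the whole family $\mathfrak B(n,m)$, and a specific mixing condition may permit more. Also, we have not characterized what improper methods can achieve when they need not report their risk.

## Appendix

For the upper bound, we condition on the event that the sample separates some hypothesis from its neighbour in a net. We keep conditioning as long as this makes the hypothesis more predictable. Either the hypothesis becomes nearly deterministic, so that (3) applies to it, or the procedure stalls and produces a witness. For the lower bound, an exponential tilt turns a witness into a random measure that satisfies Bernstein's inequality at all scales.

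The upper bounds use only (3), so they hold for any random probability measure in place of $P_n$. We first record two consequences of (3). For $h$ as in Assumption 1 and $\tau>0$,
$$\Pr\big(|P_nh|>\sigma\sqrt{\tau/m}+B\tau/m\big)\le4e^{-\tau}.\tag{5}$$

Call a random variable $u\ge0$ with $\mathbb Eu=1$ a *density*. Let $0\le h\le1$ and $\eta\in(0,1]$. By (5), the variable $W=\frac{\eta m}2(|P_nh-Ph|-\eta Ph)$ satisfies $\Pr(W>\tau)\le4e^{-\tau}$. For a density $u\le e^t$ we get $\mathbb E[uW]\le t+e^t\,\mathbb E(W-t)_+\le t+4$, that is,
$$\mathbb E\big[u\,|P_nh-Ph|\big]\le\eta Ph+\frac{2(t+4)}{\eta m}.\tag{6}$$

### A. A Conditioning Lemma

**Lemma 1.** *Let $\mathcal F$ be a class of partial classifiers with $D<\infty$. Let $\eta=1/100$, $\varepsilon\in(0,1)$ and $T=700D\log(e/\varepsilon)$. Let $f$ be a random element of a finite subset of $\mathcal F$, and let $\mu$ be a random measure on $X$ of mass at most $1$, concentrated on $\{f\ne0\}$. Suppose that a fixed distribution $P$ on $X$ satisfies*
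$$\big|\mathbb E[u\,\mu(A)]-P(A)\big|\le\eta P(A)+\varepsilon\tag{7}$$
*for all measurable $A$ and all densities $u\le e^T$. Then there are a density $u\le e^T$ and a nonrandom classifier $g$ with $\mathbb E[u\,\mu(f\ne g)]\le50\varepsilon$.*

*Proof.* By identifying points that the finite subclass does not distinguish, we may assume that $X$ is finite. For a density $u$, put
$$\mu_u^y(x)=\mathbb E[u\,\mu(x)\mathbf 1\{f(x)=y\}],\qquad\bar\mu_u=\mu_u^++\mu_u^-,\qquad\Phi(u)=2\sum_x\sqrt{\mu_u^+(x)\mu_u^-(x)}\le1 .$$
The classifier that picks the heavier label at each point has error $\sum_x\min_y\mu^y_u(x)\le\Phi(u)/2$. It therefore suffices to find $u\le e^T$ with $\Phi(u)\le100\varepsilon$.

**Descent.** Let $L=300\cdot2^D\le e^{7D}$, and start from $u=1$. While $\Phi(u)>100\varepsilon$ and some density $v\le Lu$ has $\Phi(v)<(1-\eta)\Phi(u)$, replace $u$ by $v$. There are at most $100\log(1/\varepsilon)$ steps, so the final $u$ satisfies $Lu\le e^T$.

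Suppose, for a contradiction, that $\Phi:=\Phi(u)>100\varepsilon$. Then $\Phi(v)\ge(1-\eta)\Phi$ for every density $v\le Lu$.

**Balancing the Labels.** From now on, $x$ ranges over the points with $\mu_u^+(x)\mu_u^-(x)>0$. Define
$$q(x)=\frac{\sqrt{\mu_u^+(x)\mu_u^-(x)}}\Phi,\qquad Q(x,y)=q(x),\qquad\lambda(x,y)=\mu(x)\mathbf 1\{f(x)=y\}\frac{q(x)}{\mu_u^y(x)} .$$
Then $Q$ is a noise distribution and $\lambda$ is a random measure on the graph of $f$. Its total mass $s$ satisfies $\mathbb E[us]=1$.

For a density $v\le Lu$, let $a_y=\mu_v^y/\mu_u^y$. Then $\mathbb E[v\lambda(x,y)]=q(x)a_y(x)$. Since $\mu_v^y$ vanishes wherever $\mu_u^y$ does,
$$1-\eta\le\frac{\Phi(v)}\Phi=\sum_x2q\sqrt{a_+a_-}\le\sum_xq\,(a_++a_-)=\mathbb E[vs].\tag{8}$$

Let $\Pr_u$ be the law with density $u$. We have $\Pr_u(s<1-\eta)<1/L$, since conditioning on this event would otherwise violate (8). By Markov's inequality, $\Pr_u(s>1+\eta)\le1/(1+\eta)$. Hence $\Omega_0=\{|s-1|\le\eta\}$ has $\Pr_u(\Omega_0)\ge1/300$.

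**Constructing a Witness.** Under $\Pr_u(\cdot\mid\Omega_0)$, let $\pi$ be the law of $f$, and let $\nu_f$ be the conditional expectation of $\lambda/s$ given $f$. For $\pi'\le2^D\pi$, the density
$$v=\frac{u\,\mathbf 1_{\Omega_0}}{\Pr_u(\Omega_0)}\cdot\frac{\pi'(f)}{\pi(f)}$$
is at most $Lu$. The corresponding mixture of the $\nu_f$ equals $\mathbb E[v\lambda/s]$, which is within $\eta$ of $\mathbb E[v\lambda]$ in $\|\cdot\|_1$.

The ratio $a=\bar\mu_v/\bar\mu_u$ lies between $a_+$ and $a_-$, so
$$\|\mathbb E[v\lambda]-Q\|_1\le\sum_xq\,|a_+-a_-|+\sum_x2q\,|a-1|.\tag{9}$$
By (8) and $\mathbb E[vs]\le1+\eta$, we have $\sum q(\sqrt{a_+}-\sqrt{a_-})^2\le2\eta$. The Cauchy–Schwarz inequality then bounds the first sum in (9) by $2\sqrt{\eta(1+\eta)}\le3\sqrt\eta$.

For the second sum, let $w=2q\Phi/\bar\mu_u\in[0,1]$, extended by zero. Applying (7) to the sets $\{\bar\mu_v>(1+\eta)P\}$ and $\{\bar\mu_v<(1-\eta)P\}$ gives
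$$\sum_xw\,|\bar\mu_v-P|\le\eta Pw+2\varepsilon .$$
The same holds for $u$. As $\bar\mu_uw=\Phi$, it follows that $Pw\le2(\Phi+2\varepsilon)$. Using $\varepsilon<\eta\Phi$, we obtain
$$\sum_x2q\,|a-1|=\frac1\Phi\sum_xw\,|\bar\mu_v-\bar\mu_u|\le\frac{4\eta\Phi+8\varepsilon}\Phi\le12\eta .$$
The mixture is thus within $13\eta+3\sqrt\eta<1/2$ of $Q$. We have built a witness of order $D$, contrary to the definition of $D$. ∎

### B. Proof of Theorem 2

Put $\varepsilon=C_1r$, where $C_1\ge2$ is an absolute constant chosen below. We may assume $\varepsilon<1$, since (4) is otherwise trivial. Let $J$ satisfy $r\le2^{-J}<2r$, and let $\Pi_jf$ be a nearest point to $f$ in $\mathcal N_j$. Since $d\le6D$ and $2^J\le m/D$, we have $d(J+1)+\tau\le Cmr$.

**Passing to a Net.** We claim that, with probability at least $1-e^{-\tau}$,
$$P_n(f\ne\Pi_Jf)\le204\,\varepsilon\qquad\text{for all }f\in\mathcal F.\tag{10}$$
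Suppose not. By countability, some finite subclass violates (10) with probability greater than $e^{-\tau}$. Hence there are $f_1\in\mathcal N_J$ and an event $E$ with $\Pr(E)\ge e^{-\tau}/|\mathcal N_J|$ on which we can select a violating $f$ from that subclass with $\Pi_Jf=f_1$.

Work conditionally on $E$, and let $\mu$ be the $X$-marginal of $(P_n+P)/2$. A conditional density bounded by $e^T$ corresponds to an unconditional density bounded by $e^t$, where by (1)
$$t=T+\tau+\log|\mathcal N_J|\le Cmr .$$
This constant does not depend on $C_1$, because $\varepsilon\ge D/m$. For large $C_1$, inequality (6) thus gives, for all such densities $u$,
$$\mathbb E\big[u\,|P_n(A)-P(A)|\big]\le P(A)/100+\varepsilon .\tag{11}$$

Lemma 1 yields $u$ and a fixed $g$ with $\mathbb E[u\,(P_n+P)(f\ne g)]\le100\varepsilon$. Since $\rho(f,f_1)\le2r$, we get $P(g\ne f_1)\le101\varepsilon$. By (11), $\mathbb E[uP_n(g\ne f_1)]\le104\varepsilon$. Therefore $\mathbb E[uP_n(f\ne f_1)]\le204\varepsilon$, which contradicts the choice of $f$.

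**Chaining.** Let $b_j=\big(2^{-j}(d(j+1)+\tau)/m\big)^{1/2}$ and $\mathcal N_{-1}=\emptyset$. Apply (5) with confidence parameter $\tau+Cd(j+1)$ and take a union bound. With probability at least $1-e^{-\tau}$,
$$|(P_n-P)(\ell_g-\ell_{g'})|\le Cb_j$$
for all $0\le j\le J$ and all $g,g'\in\mathcal N_j\cup\mathcal N_{j-1}$ with $\rho(g,g')\le3\cdot2^{-j}$. The linear term in (5) is absorbed because $(d(j+1)+\tau)/m\le Cr\le C2^{-j}$.

Given $f,g\in\mathcal F$, take the largest $i\le J$ with $2^{-i}\ge\rho(f,g)$. Join $f$ to $g$ through $\Pi_Jf,\dots,\Pi_if,\Pi_ig,\dots,\Pi_Jg$. By (10), the two end links contribute at most $Cr$. The others contribute at most $C\sum_{j\ge i}b_j\le Cb_i$. If $i=J$, then $b_i\le Cr$. Otherwise $\rho\le2^{-i}<2\rho$. This proves (4).

**The Oracle Inequality.** Put $s=(d\log(em/d)+\tau)/m\le Cr$. Treating $\rho\ge d/m$ and $\rho<d/m$ separately, we bound the right side of (4) by $C\sqrt{\rho s}+Cr$.

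Let $\hat e$ and $e_0$ be the excess risks of $\hat f$ and $f_0$ over $\mathcal R^*$. Then $\rho(\hat f,f_0)\le2V(\hat e+e_0)^\vartheta$. By (2), (4) and Young's inequality,
$$\Upsilon(\hat f)+\hat e\le\Upsilon(f_0)+e_0+\delta+\tfrac12(\hat e+e_0)+C(Vs)^{1/(2-\vartheta)}+Cr .$$
Rearranging completes the proof. ∎

### C. From Witnesses to Processes

Call a random distribution $\nu$ on a finite set an *$M$-sampler for $P$* if $\mathbb E\nu=P$ and
$$\mathbb E\exp\big(M(\nu-P)h\big)\le\exp(M\,Ph^2)\qquad\text{whenever }\|h\|_\infty\le1.\tag{12}$$
By Chernoff's bound, $\nu$ then satisfies (3) with $m=M/4$. Rescaling $h$ shows that if $\nu$ is an $M_0$-sampler and $0\le t\le\min\{1,M_0/M\}$, then
$$\mathbb E\exp\big(Mt(\nu-P)h\big)\le\exp(Mt\,Ph^2)\qquad\text{whenever }\|h\|_\infty\le1.\tag{13}$$
In particular, $(1-t)P+t\nu$ is an $M$-sampler. We write $|\xi|$ for the mass of a measure $\xi$.

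**Lemma 2.** *Suppose $\mathcal F$ has a witness of order $k$ with noise distribution $Q$. Then there are a random $f\in\mathcal F$ and a $(k/33)$-sampler for $Q$ of the form*
$$\nu=\xi+(1-|\xi|)R,$$
*where $R$ is a fixed noise distribution, $\xi$ is a sub-probability measure on the graph of $f$, and $\mathbb E|\xi|\ge1/20$.*

*Proof.* **Tilting.** Work on a finite set containing all the supports, and put $\kappa=k/11$. Let $h^*$ maximize
$$\Psi(h)=\kappa^{-1}\log\mathbb E_\pi e^{\kappa\nu_fh}-\tfrac12Qh^2$$
over functions with values in $[-1,6]$. Draw $f$ from $\pi^*(f)\propto\pi(f)e^{\kappa\nu_fh^*}$, and let $Q^*=\mathbb E\nu_f$. Since $\pi^*\le e^{7\kappa}\pi\le2^k\pi$, we have $\|Q^*-Q\|_1\le1/2$. Hence
$$Q(Q^*>5Q)\le1/16,\qquad Q(Q^*<Q/4)\le1/3 .$$
Let $S$ consist of those $(x,y)$ in the support of $Q$ for which $Q/4\le Q^*\le5Q$ holds at both $(x,1)$ and $(x,-1)$. Then $Q(S)\ge1-\frac18-\frac23>\frac15$.

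At $h^*$, the derivative of $\Psi$ in coordinate $z$ is $Q^*(z)-Q(z)h^*(z)$. For $z\in S$, its sign rules out both endpoints of $[-1,6]$. Therefore $h^*=Q^*/Q\in[1/4,5]$ on $S$.

If $|g|\le1$ and $g$ vanishes outside $S$, then $h^*+g$ is admissible and $Q(h^*g)=Q^*g$. The inequality $\Psi(h^*+g)\le\Psi(h^*)$ now reads
$$\mathbb E\exp\big(\kappa(\nu_f-Q^*)g\big)\le\exp(\kappa\,Qg^2/2).\tag{14}$$

**Restoring the Mean.** Put $w=\mathbf 1_SQ/(4Q^*)\in[0,1]$ and $\xi=w\nu_f$. Then $Q_0:=\mathbb E\xi=\mathbf 1_SQ/4$ is symmetric in $y$ and has mass in $[1/20,1/4]$. Let
$$R=\frac{Q-Q_0}{1-|Q_0|}\le\frac43Q.$$
With $\nu$ as in the statement, we have $\mathbb E\nu=Q$ and
$$(\nu-Q)h=(\nu_f-Q^*)\big(w(h-Rh)\big).$$
For $|h|\le1$, apply (14) to $g=w(h-Rh)/3$. Since $Qg^2\le\frac19(2+\frac83)Qh^2\le\frac23Qh^2$, we obtain (12) with $M=\kappa/3$. ∎

**Lemma 3.** *Let $\nu$ be an $M$-sampler for $P$, and let $n\ge M$. There is a stationary process with marginal $P$ that belongs to $\mathfrak B(N,NM/(36n))$ for every $N$. Conditionally on an event of probability at least $1/2$, its first $n$ terms are obtained by drawing $\nu$ and then sampling independently from it.*

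*Proof.* Cut the integers into blocks of length $2n$, with a uniformly random offset. In each block, draw a fresh copy of $\nu$ and sample independently from it. The process is stationary, and $\{1,\dots,n\}$ lies in one block with probability at least $1/2$.

Let $h$ be as in Assumption 1, let $0<\theta\le M/(4nB)$, and put $g=e^{\theta h}-1$. Then $|g|\le2\theta|h|$ and $Pg\le\theta^2\sigma^2$. For $j\le2n$ observations from one block, (12) applied to $jg/M$ gives
$$\mathbb Ee^{\theta\sum h(Z_i)}\le\mathbb Ee^{j\nu g}\le\exp\big(jPg+j^2Pg^2/M\big)\le\exp\big(9j\theta^2\sigma^2n/M\big).$$
Given the offset, the blocks are independent. So the last bound holds with $j=N$ for the first $N$ observations. Markov's inequality with $\theta=M\varepsilon/(18n(\sigma^2+\varepsilon B))$ yields
$$\Pr(P_Nh\ge\varepsilon)\le\exp\Big(-\frac{NM}{36n}\cdot\frac{\varepsilon^2}{\sigma^2+\varepsilon B}\Big).\qquad∎$$

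### D. Proof of Theorem 1

**Upper Bounds.** Fix $g\in\mathcal F$, combine (4) with (5) for $\ell_g-P\ell_g$, and integrate over $\tau$. This bounds $\mathcal U$. Taking ERM, with $\hat r$ its empirical risk, gives $\mathcal E_{\rm prop}\le2\,\mathcal U$ and $\mathcal E_{\rm cert}\le2\,\mathcal U$. It remains to bound these two errors from below.

**A Reduction.** Put $M=36m$ and $\operatorname{cor}(\nu)=\sup_{f\in\mathcal F}\int yf(x)\,d\nu$. Suppose that a random distribution $\nu$ whose mean is a noise distribution $Q$, an integer $K$, and a number $0<t\le1/(2K)$ satisfy
$$\mathbb E\exp\big(Mt(\nu-Q)h\big)\le\exp\Big(\frac{M\,Qh^2}{2K}\Big)\qquad\text{for }|h|\le1,\tag{15}$$
$$\mathbb E\operatorname{cor}(\nu)\ge\frac1{20},\qquad\mathbb E\operatorname{cor}\Big(\frac1K\sum_{i=1}^K\nu_i\Big)\le\mathbb E\operatorname{cor}(\nu)-\frac1{40},\tag{16}$$
where the $\nu_i$ are independent copies of $\nu$. We show that both errors are then at least $t/160$.

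*Methods that report their risk.* By (15), $\nu'=(1-t)Q+t\nu$ is an $M$-sampler for $Q$. Let $\hat r$ be computed from $n$ independent draws from $\nu'$. Then
$$\mathbb E(\tfrac12-\hat r)_++\mathbb E\big(\hat r-\mathcal R_{\nu'}(\mathcal F)\big)_+\ge\tfrac12-\mathbb E\mathcal R_{\nu'}(\mathcal F)\ge\frac t{40}.$$
Every classifier has risk $1/2$ under $Q$. By Lemma 3, the first term is therefore at most twice the worst-case error of the method. Given $\nu'$, the sample is independent, so the second term is at most that worst-case error. Hence $\mathcal E_{\rm cert}\ge t/120$.

*Proper methods.* Put
$$\bar\nu=(1-Kt)Q+t\sum_j\nu_j,\qquad P^{(i)}=(1-t)Q+t\nu_i .$$
We have $\bar\nu-P^{(i)}=t\sum_{j\ne i}(\nu_j-Q)$ and $P^{(i)}\ge Q/2$. By (15), conditionally on $\nu_i$, the measure $\bar\nu$ is an $M$-sampler for $P^{(i)}$.

Let $\hat f\in\mathcal F$ be computed from $n$ independent draws from $\bar\nu$. Its excess risk under $P^{(i)}$ is
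$$\frac t2\Big(\operatorname{cor}(\nu_i)-\int y\hat f(x)\,d\nu_i\Big).$$
The sample does not depend on $i$. By (16), the expected average of this quantity over $i$ is at least $t/80$. Fix $i$ and a value of $\nu_i$ for which the conditional expectation is at least $t/80$, and apply Lemma 3. Since the excess risk of a proper method is nonnegative, $\mathcal E_{\rm prop}\ge t/160$.

**The Term $\sqrt{d/m}$.** Let $\nu$ be uniform on the graph of a uniformly random labelling of $d$ shattered points. Hoeffding's lemma bounds the left side of (15) by $\exp(M^2t^2Qh^2/(2d))$. So (15) holds with $K=4$ and $t=\min\{1/8,\sqrt{d/(4M)}\}$.

Here $\operatorname{cor}(\nu)=1$, while the average of four copies has expected correlation at most $1/2$. Thus (16) holds. If $d=\infty$, use a shattered set of size at least $M$.

**The Term $D/m$.** The case $D=1$ is covered by the previous step. For $2\le D<\infty$, let $\nu$ be the sampler of Lemma 2, with parameter $M_0=(D-1)/33$. Then $\mathbb E\operatorname{cor}(\nu)\ge\mathbb E|\xi|\ge1/20$.

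The average of $K$ copies is a $KM_0$-sampler for $Q$, so it satisfies (3) with parameter $KD/264$. The upper bound already proved, together with $d\le6D$, shows that its expected correlation is at most $1/40$ for a large absolute constant $K$. This gives (16). By (13), condition (15) holds with $t=\min\{1/(2K),M_0/M\}$. Together with the previous step, this proves the lower bound.

**Infinite Dimension.** It remains to treat $D=\infty$ with $d<\infty$. Choose $\nu$ from Lemma 2 with parameter $M_0\ge M$. Drawing one example from each $\nu_i$ gives $K$ independent examples with law $Q$. By Jensen's inequality, the average of the $\nu_i$ therefore has expected correlation at most $C\sqrt{d/K}$. Take $K$ to be a large multiple of $d$, and $t=1/(2K)$. ∎

### E. Proof of Theorem 3

**Upper Bound.** Let $\tau\ge1$ and $t=\tau+700D_\gamma\log(e/\gamma)$, and put $\varepsilon=3\gamma+200(t+4)/m$. We may assume $\varepsilon<1$, since the bound below is otherwise trivial.

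Suppose that $\sup_f|P_nf-Pf|>z$ with probability greater than $e^{-\tau}$. Pass to a finite subclass with the same property, condition on the event, and select such an $f$.

Let $U$ be uniform on $\{1/N,2/N,\dots,1\}$, where $N=\lceil1/\gamma\rceil$. Let $\mu$ be the restriction of $\frac12(P_n+P)\otimes U$ to $\{f^\gamma\ne0\}$. The restriction removes mass at most $3\gamma$. Applying (6) to $x\mapsto U\{a:(x,a)\in A\}$ verifies (7) for $P\otimes U$.

Let $u$ and $g$ be given by Lemma 1, and put $\bar g(x)=U\{a:g(x,a)=1\}$. Then
$$|f(x)-\bar g(x)|\le4\gamma+U\{a:f^\gamma(x,a)=-g(x,a)\},$$
so $\mathbb E[u\,(P_n+P)|f-\bar g|]\le8\gamma+100\varepsilon$. Applying (6) to $\bar g$ with $\eta=\sqrt{(t+4)/m}$ now gives $z\le C(\gamma+\sqrt{t/m})$. Integration over $\tau$ proves the upper bound.

**Lower Bound.** Apply Lemma 2 to a witness of order $D_\gamma-1$, or of arbitrarily large order if $D_\gamma=\infty$. We obtain an $M_0$-sampler $\nu$ on triples $(x,a,y)$ with
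$$\mathbb E\int y(f(x)-a)\,d\nu\ge\gamma/20,\qquad\mathbb E\int ya\,d\nu=0.$$
Expanding (12) to second order gives $\mathbb E|\int y\,d\nu|\le\sqrt{2/M_0}$. This is at most $\gamma/40$ when $D_\gamma\ge C\gamma^{-2}$.

Let $\nu^\pm$ be the $X$-marginal of the part of $\nu$ with label $\pm1$, and put $\nu'_\pm=\nu^\pm+(1-|\nu^\pm|)Q_X$. Since
$$(\nu'_\pm-Q_X)h=(\nu-Q)\big(\mathbf 1_{\{y=\pm1\}}(h-Q_Xh)\big),$$
both are $(M_0/2)$-samplers for $Q_X$. Moreover,
$$\mathbb E(\nu'_+-\nu'_-)f=\mathbb E\int yf\,d\nu-\mathbb E\Big[Q_Xf\int y\,d\nu\Big]\ge\gamma/40.$$
So one of the two has expected uniform deviation at least $\gamma/80$. Mix it with $Q_X$, giving it weight $\min\{1,M_0/(72m)\}$, and apply (13), Lemma 3 and Jensen's inequality. ∎

### F. Construction for Example 4

Put $M=36m$, $\theta=\log(M/s)$ and $t=s\theta/M<1$. Let $P$ be uniform on $\{1,\dots,N\}$, and give every example the label $-1$. For a tuple $\mathbf x=(x_1,\dots,x_s)$, let
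$$\nu_{\mathbf x}=(1-t)P+\frac ts\sum_i\delta_{x_i}.$$
For uniform $\mathbf x$ and $|h|\le1$,
$$\mathbb Ee^{M(\nu_{\mathbf x}-P)h}\le\exp\big(sP(e^{\theta h}-1-\theta h)\big)\le\exp(se^\theta Ph^2)=\exp(MPh^2).\tag{17}$$

Fix $s$ and $M$, and let $N\to\infty$. Draw $\lceil N^{3/2}\rceil$ independent tuples, and discard every tuple that shares two distinct points with another. The expected number discarded is $O(N)$.

The integrand in (17) is bounded and Lipschitz in $h$ for the sup-norm, uniformly in $N$. Apply Hoeffding's inequality and a union bound over sup-norm nets of size $e^{O(N)}$. This gives a realization in which a uniformly chosen retained tuple satisfies (17) up to a factor $1+o(1)$, uniformly in $h$.

Let $P'$ be the mean of $\nu_{\mathbf x}$ under this choice. Jensen's inequality gives $(P'-P)h\le Ph^2+o(1)$. Taking $h$ of small sup-norm shows that $\|P'-P\|_1=o(1)$. For large $N$, therefore, (12) holds for $P'$ with an extra factor $\sqrt2$. A sample of length $n$ meets at most two blocks, so the construction of Lemma 3 gives a process in $\mathfrak B(n,m)$.

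Let $\mathcal F$ consist of the classifiers that are positive exactly on a retained tuple. Two positive sets share at most one point, so $d\le2$. Section 3.3 gives $D\le10s+1$. Finally, $\nu_{\mathbf x}$ gives mass at least $t$ to the points of $\mathbf x$, while $P'$ gives them mass $o(1)$. Hence $\mathcal U\ge t/4$ for large $N$. ∎
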